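\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\Thit}{T_{\mathrm{hit}}}
\newcommand{\In}{\operatorname{in}}
\newcommand{\Out}{\operatorname{out}}

\begin{document}

\begin{center}
{\bf\LARGE Sharp Convergence Rates for Graph-Based\\[4pt] Ascent Algorithms}

\vspace*{.25in}
Claude. Autonomous unpublished manuscript
\vspace*{.2in}
\end{center}

\begin{abstract}
We consider random walks that search for the maximum of a function on a connected graph with $n$ nodes by sampling from a density that increases with the function. Pydi, Jog, and Loh proposed two such walks, with total variation and hitting time bounds that are exponential in the diameter. For the same target densities, we prove that a locally balanced Metropolis-Hastings walk mixes, and finds a maximum, in $O(n/\Phi)$ steps from any start. Here $\Phi$ is the relevant bottleneck ratio of the target, and every Markov chain on the graph with that target needs $\Omega(1/\Phi)$ steps. In particular, $O(n^2B)$ steps suffice, where $B$ is the relative depth of the deepest valley of the target, and this order is optimal. The result improves the known bounds for Metropolis walks, which involve either the full range of the target or an extra factor of the maximum degree. We also prove polynomial bounds for the original graph Laplacian walk, and show that every local algorithm needs $\Omega(n^2)$ steps on some unimodal $2$-smooth function.
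\end{abstract}

\section{Introduction}

Many networks can only be explored by following links. Finding the most influential member of a social network, or the best page in a web crawl, then amounts to maximizing a function $f$ on a graph of which only a small part is visible at a time. A natural strategy is to run a Metropolis-Hastings (MH) walk whose stationary density $p_f$ favors large values of $f$.

Pydi, Jog, and Loh~\cite{PJL} analyzed two walks of this kind: an exponentially-weighted walk with $p_f\propto e^{\gamma f}$, and a graph Laplacian walk with $p_f\propto f^2$. Their Theorems~2 and~5 bound the expected time to reach a maximum by
\begin{equation}\label{eq:old}
d_{\max}^{\,r}\Big(\frac{\Delta_f}{\delta_f}\Big)^{r-1}
\qquad\text{and}\qquad
\frac{M^r}{\delta_f^{\,r-1}\Delta_f},
\end{equation}
respectively. Here $r$ is the diameter, $d_{\max}$ is the maximum degree, $\delta_f$ and $\Delta_f$ are the smallest and largest values of $p_f$, and $M=k$ for a $k$-smooth function. Their total variation bounds have a similar dependence on $r$. They asked whether these rates are tight, and whether lower bounds can be proved for arbitrary local algorithms on smooth functions.

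In this paper, we determine the optimal worst-case rate for these targets. We keep the MH framework and use one of the locally balanced proposals of Zanella~\cite{Zan}. Our main result is that the mixing and hitting times of this walk exceed the elementary bottleneck lower bounds by a factor of at most $O(n)$, on every graph and for every target. No further factor involving the degrees, the diameter, or $\log(1/\delta_f)$ is needed. It follows that both times are $O(n^2B)$, where the barrier ratio $B\le\Delta_f/\delta_f$ equals $1$ for unimodal functions. Both walks of~\cite{PJL} can need order $n^3$ steps when $B\le 2$.

The proof rests on an electrical version of a familiar fact: the degrees along a shortest path sum to at most $3n$. We show that a bound of order $n$ persists when the path is replaced by the unit current flow of the walk, and each degree is replaced by a count that discounts neighbors of low density.

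Section~\ref{sec:back} sets up the problem and reviews earlier work, and Section~\ref{sec:alg} describes the walks. Upper and lower bounds are proved in Section~\ref{sec:theory}. Section~\ref{sec:ex} compares the walks on two families of graphs, and Section~\ref{sec:disc} closes with some open questions.

\paragraph{Notation:} We write $\|\cdot\|_{TV}$ for the total variation norm, $\one_S$ for the indicator vector of a set $S$, and $\partial S$ for the set of edges with exactly one endpoint in $S$. For a Markov chain $(X_t)$, we put $T_A=\min\{t\ge0:X_t\in A\}$, and $\E_x$ denotes expectation when $X_0=x$.

\section{Background and Problem Setup}\label{sec:back}

Let $G$ be a simple connected graph with vertex set $V$ of size $n\ge2$. Node $i$ has neighborhood $N(i)$ and degree $d_i$. Given a nonconstant function $f:V\to\mathbb R$, let $V_{\max}$ be its set of maximizers, and put $\Thit=T_{V_{\max}}$. The target $p=p_f$ may be any positive probability density that is a nondecreasing function of $f$. The main examples are $p\propto e^{\gamma f}$ with $\gamma\ge0$, and $p\propto f^2$ with $f>0$.

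\subsection{Local Search Algorithms}

A \emph{chain on $G$} is a time-homogeneous Markov chain on $V$ that either holds or crosses an edge at each step. A \emph{local algorithm of radius $\rho$} is a rule that computes the transition probabilities out of a node from the ball of radius $\rho$ around it. The nodes of the ball are marked with their degrees, function values, and coherences (Section~\ref{sec:smooth}), and the rule respects isomorphisms of marked balls. This includes the local search algorithms of~\cite{PJL}.

Several earlier results already improve on~\eqref{eq:old} for large diameters. Nonaka et al.~\cite{NOSY} proved that the MH walk that proposes a uniform neighbor has hitting times $O(n^2\Delta_f/\delta_f)$. In particular, a walk that ignores $f$ finds a maximum in $O(n^2)$ steps, although it does not concentrate there; see also David and Feige~\cite{DF}. Holley and Stroock~\cite{HS} showed that the depth of the deepest valley gives the exponential order of the relaxation time as $\gamma\to\infty$. Sanyal et al.~\cite{SRB} characterized polynomial hitting times through bottlenecks, and Skachkov and Dorn~\cite{SD} recently gave a path-based hitting bound that scales with the inverse proposal probability.

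The closest general bound is that of Addario-Berry and Roberts~\cite{AR}, which controls the mixing time by a sum of inverse bottleneck ratios over nested sets. In the notation below it gives $O(nd_{\max}/\Phi)$, and hence $O(n^2d_{\max}B)$. We remove the factor $d_{\max}$. For the spectral gap of a regular graph with the uniform target, this saving follows from the improved Cheeger inequality of Kwok et al.~\cite{KLLOT}. Finally, Chang and Zhou~\cite{CZ} obtained dimension-free relaxation times for informed proposals, assuming that every nonoptimal node has a neighbor whose density is larger by a power of $d_{\max}$. Their bounds can be much smaller than ours when this assumption holds; we assume nothing about the target.

\subsection{Metropolis-Hastings Algorithm}

Given a proposal kernel $Q$, the MH kernel $P$ is the $p$-reversible chain with conductances
\begin{equation}\label{eq:mh}
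c_{ij}:=p_iP_{ij}=\min(p_iQ_{ij},\,p_jQ_{ji}),\qquad i\ne j.
\end{equation}
The mixing time $\tmix(P)$ is the least $t$ with $\max_i\|P^t_{i*}-p\|_{TV}\le1/4$. It satisfies
\begin{equation}\label{eq:sub}
\max_i\|P^t_{i*}-p\|_{TV}\le 2^{-\lfloor t/\tmix(P)\rfloor}
\end{equation}
\cite[Section 4.5]{LP}. We state convergence results for the lazy kernel $\bar P=(I+P)/2$. Some such precaution is also needed in~\cite{PJL}, since the exponentially-weighted walk with $\gamma=0$ is periodic on an even cycle.

For an edge $e=\{i,j\}$, put $m_e=m_{ij}=\min(p_i,p_j)$, and let $m(F)=\sum_{e\in F}m_e$. Every chain with stationary density $p$, reversible or not, satisfies
\begin{equation}\label{eq:cap}
p_iP_{ij}\le m_{ij}.
\end{equation}
The following quantities therefore measure obstacles shared by all algorithms with target $p$.

\begin{definition}
For a nonempty set $A\subsetneq V$, the \emph{bottleneck ratios} of $(G,p)$ are
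\[
\Phi=\min_{0<p(S)\le 1/2}\frac{m(\partial S)}{p(S)},\qquad
\Phi_A=\min_{\emptyset\ne S\subseteq V\setminus A}\frac{m(\partial S)}{p(S)},\qquad
\Phi_*=\Phi_{V_{\max}}.
\]
\end{definition}

These ratios are not normalized by the degrees. They may exceed $1$, but they are at most $n$.

\begin{definition}
The \emph{barrier ratio} $B$ is the least number such that any two nodes $i,j$ are joined by a path on which $p\ge\min(p_i,p_j)/B$. The function $f$ is \emph{unimodal} if every nonempty set $\{f\ge\theta\}$ induces a connected subgraph.
\end{definition}

We always have $1\le B\le\Delta_f/\delta_f$. If $f$ is unimodal, then $B=1$, however large $\Delta_f/\delta_f$ may be.

\subsection{Smooth Graph Functions}\label{sec:smooth}

Let $L$ be the unnormalized Laplacian of $G$, with eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ and orthonormal eigenvectors $u_1,\dots,u_n$. Put $U_k=(u_1,\dots,u_k)$. As in~\cite{PJL}, a function is \emph{$k$-smooth} if it lies in the range of $U_k$. The squared \emph{coherence} of order $k$ at node $i$ is
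\[
\ell_i=\|U_k^T\one_{\{i\}}\|_2^2=\max\{\varphi_i^2:\ \varphi\text{ is $k$-smooth},\ \|\varphi\|_2=1\}.
\]
We have $\sum_i\ell_i=k$, and $\ell_i\ge1/n$ because $u_1$ is constant.

\section{Algorithms}\label{sec:alg}

\subsection{Exponentially-Weighted and Graph Laplacian Walks}

The exponentially-weighted walk of~\cite{PJL} has target $p\propto e^{\gamma f}$ and proposes a uniform neighbor. The graph Laplacian walk has target $p\propto f^2$ and proposal
\[
Q_{ij}=\frac{a_j}{a(N(i))}\quad(j\in N(i)),\qquad a_j=(\sqrt{\ell_j}+\epsilon)^2,\qquad a(S)=\sum_{j\in S}a_j.
\]
Here $\epsilon=0$ for $k$-smooth functions, and $\epsilon>0$ is used for approximately smooth ones. The constant in~\eqref{eq:old} is $M=k+2k\sqrt n\,\epsilon+n\epsilon^2$. By the Cauchy-Schwarz inequality, $a(V)\le M$.

\subsection{Balanced Walk}

The \emph{balanced walk} is the MH walk with proposal
\begin{equation}\label{eq:Q}
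Q_{ij}=\frac{\min(1,p_j/p_i)}{Z_i}\quad(j\in N(i)),\qquad Z_i=\sum_{j\in N(i)}\min(1,p_j/p_i).
\end{equation}
This is Zanella's proposal~\cite{Zan} with balancing function $\min(1,t)$; our contribution is its analysis. The number $Z_i\le d_i$ acts as an effective degree. By~\eqref{eq:mh}, the conductances are
\begin{equation}\label{eq:c}
c_{ij}=\frac{m_{ij}}{\max(Z_i,Z_j)}.
\end{equation}

\begin{algorithm}[h!]
\caption{\texttt{Balanced RW}}\label{alg:bal}
\begin{algorithmic}
\REQUIRE Local access to $G$ and $f$, a starting node $i$, and a number of steps $T$.
\STATE $i_{\max}\leftarrow i$
\FOR{$t=1,\dots,T$}
\STATE draw $j$ from the proposal $Q_{i*}$ in~\eqref{eq:Q}
\STATE with probability $\min(1,Z_i/Z_j)$, set $i\leftarrow j$
\STATE if $f_i>f_{i_{\max}}$, set $i_{\max}\leftarrow i$
\ENDFOR
\RETURN $i_{\max}$
\end{algorithmic}
\end{algorithm}

Like the Laplacian walk, Algorithm~\ref{alg:bal} has radius two, since its acceptance rule involves a sum over $N(j)$. That sum now uses function values instead of coherences, so no eigenvectors are required. It can be evaluated by stepping to $j$ and returning if the move is rejected.

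\section{Theoretical Analysis}\label{sec:theory}

We first bound the mixing and hitting times of the balanced walk. We then return to the Laplacian walk, and finish with lower bounds.

\subsection{Balanced Walk}

We need three lemmas. The first collects standard facts about electrical networks. Let $P$ be a $p$-reversible chain on $G$ with $c_e>0$ on every edge. Fix a nonempty set $A$ and a node $x\notin A$, and define
\[
g_v=\frac1{p_v}\,\E_x\big[\#\{t<T_A:X_t=v\}\big],\qquad\text{so that}\qquad \E_xT_A=\sum_vp_vg_v.
\]
Number the nodes so that $g_1\ge\dots\ge g_n=0$. For an edge $e=\{i,j\}$, define its drop, current, and length by
\[
\nabla_e=|g_i-g_j|,\qquad I_e=c_e\nabla_e,\qquad |e|=|i-j|.
\]
Let $\In(v)$ and $\Out(v)$ be the total currents on the edges joining $v$ to earlier and to later nodes, respectively.

\begin{lemma}[Currents]\label{lem:cur}
\textup{(a)} If $v\notin A\cup\{x\}$, then $\In(v)=\Out(v)$.
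\textup{(b)} Every edge has $I_e\le1$, and $\sum_e|e|I_e\le n$.
\textup{(c)} We have $\sum_{v\in A\cup\{x\}}(\In(v)+\Out(v))=2$.
\end{lemma}

\begin{proof}
For $v\notin A$, counting visits to $v$ by the preceding state gives $p_vg_v=\one\{v=x\}+\sum_jp_jg_jP_{jv}$. By reversibility,
\[
\Out(v)-\In(v)=\sum_{j\in N(v)}c_{vj}(g_v-g_j)=\one\{v=x\},
\]
which proves (a). For $v\in A$ we have $g_v=0$, so $\Out(v)=0$. Since $\sum_v(\Out(v)-\In(v))=0$, it follows that $\sum_{v\in A}\In(v)=1$.

The total current on $\partial\{1,\dots,s\}$ equals $\sum_{v\le s}(\Out(v)-\In(v))$, which is at most $1$. Each edge $e$ belongs to exactly $|e|\ge1$ of these $n-1$ cuts, and (b) follows. Taking $s=x$ gives $\Out(x)\le1$. Hence $\Out(x)=1$ and $\In(x)=0$, which proves (c).
\end{proof}

The next lemma is the key estimate.

\begin{lemma}[Variation of the potential]\label{lem:key}
For the balanced walk, $\mathcal V:=\sum_em_e\nabla_e\le132\,n$. Consequently,
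\begin{equation}\label{eq:hitA}
\E_xT_A\le\frac{132\,n}{\Phi_A}.
\end{equation}
\end{lemma}

\begin{proof}
By~\eqref{eq:c}, each edge $e=\{i,j\}$ satisfies $m_e\nabla_e=\max(Z_i,Z_j)I_e$. Therefore
\begin{equation}\label{eq:split}
\mathcal V\le\sum_vZ_v\big(\In(v)+\Out(v)\big).
\end{equation}
Since $Z_v\le n$, the nodes of $A\cup\{x\}$ contribute at most $2n$, by Lemma~\ref{lem:cur}(c).

Fix any other node $v$. The edges at $v$ have total $m$-weight $p_vZ_v$. Divide them into those going to earlier nodes and those going to later nodes, and let $F_v$ be a class with
\[
m(F_v)\ge p_vZ_v/2.
\]
Call $e\in F_v$ \emph{short} if $|e|\le Z_v/16$. The edges of $F_v$ have distinct positive integer lengths, so at most $Z_v/16$ of them are short. Each has $m_e\le p_v$, so the short edges have total weight at most $m(F_v)/8$.

On $F_v$, the drop $\nabla_e$ is a nondecreasing function of $|e|$. The $m$-weighted average of $\nabla_e$ over the short edges, if there are any, is thus at most its average over $F_v$. Hence
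\[
\sum_{e\in F_v\text{ short}}m_e\nabla_e\le\frac18\sum_{e\in F_v}m_e\nabla_e.
\]
For short edges we use $Z_vI_e\le m_e\nabla_e$, and for the other edges of $F_v$ we use $Z_vI_e\le16|e|I_e$. By Lemma~\ref{lem:cur}(a), the class $F_v$ carries exactly half of $\In(v)+\Out(v)$, so
\[
Z_v\big(\In(v)+\Out(v)\big)=2\sum_{e\in F_v}Z_vI_e
\le\frac14\sum_{e\in F_v}m_e\nabla_e+32\sum_{e\in F_v}|e|I_e.
\]
An edge lies in at most two of the sets $F_v$. Summing over $v$ in~\eqref{eq:split} and applying Lemma~\ref{lem:cur}(b) gives
\[
\mathcal V\le 2n+\tfrac12\mathcal V+64n,
\]
that is, $\mathcal V\le132n$.

For $\theta\ge0$, the set $S_\theta=\{g>\theta\}$ is disjoint from $A$. Thus
\[
\E_xT_A=\int_0^\infty p(S_\theta)\,d\theta
\le\frac1{\Phi_A}\int_0^\infty m(\partial S_\theta)\,d\theta=\frac{\mathcal V}{\Phi_A}.\qedhere
\]
\end{proof}

The third lemma is an explicit form of a theorem of Peres and Sousi~\cite{PS} and Oliveira~\cite{Oli}. We include a proof, following the maximal function approach of Basu, Hermon, and Peres~\cite{BHP}.

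\begin{lemma}[From hitting to mixing]\label{lem:mix}
Let $P$ be irreducible and $p$-reversible. If $\E_xT_A\le h$ for all $x$ and all $A$ with $p(A)\ge1/2$, then $\tmix(\bar P)\le8\lceil2h\rceil$.
\end{lemma}

\begin{proof}
We work with $\bar P$. Its eigenvalues lie in $[0,1]$, and it hits the sets in question in expected time at most $H=\lceil2h\rceil$.

Let $1-\xi$ be the second largest eigenvalue, with eigenvector $\varphi$. Choose the sign of $\varphi$ so that $A=\{\varphi\le0\}$ has $p(A)\ge1/2$. Let $x$ maximize $\varphi$; then $\varphi_x>0$, as $\varphi$ has mean zero. Stopping the martingale $\varphi(X_t)+\xi\sum_{s<t}\varphi(X_s)$ at $T_A$ gives $\varphi_x\le\xi\varphi_xH$. So all nontrivial eigenvalues lie in $[0,\beta]$, where $\beta=1-1/H$.

Fix $S\subseteq V$ and put $\psi_s=\bar P^s(\one_S-p(S))$. In $L^2(p)$ we have $\|\psi_0\|\le1/2$. For $s\ge H$, both $y^s(1-y)$ and $y^s(1+y)$ increase on $[0,\beta]$, so
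\[
\|\psi_s-\psi_{s+1}\|\,\|\psi_s+\psi_{s+1}\|\le\tfrac14\beta^{2s}(1-\beta^2).
\]
Since $\psi_s\to0$, telescoping and the Cauchy-Schwarz inequality give
\[
\sum_vp_v\sup_{s\ge3H}\psi_s(v)^2
\le\sum_{s\ge3H}\sum_vp_v\big|\psi_s(v)^2-\psi_{s+1}(v)^2\big|
\le\tfrac14\beta^{6H}\le\tfrac14e^{-6}.
\]
The set $A'=\{v:\sup_{s\ge3H}|\psi_s(v)|\le e^{-3}\}$ therefore has $p(A')\ge3/4$. For any node $i$, the strong Markov property at $T_{A'}$ yields
\[
|\psi_{8H}(i)|\le e^{-3}+\mathbb P_i(T_{A'}>5H)\le e^{-3}+\tfrac15<\tfrac14.
\]
As $S$ was arbitrary, $\tmix(\bar P)\le8H$.
\end{proof}

\subsubsection{Convergence}

\begin{theorem}[Convergence of Algorithm~\ref{alg:bal}]\label{thm:conv}
For every connected graph and every positive target $p$, the lazy balanced walk satisfies
\[
\|\bar P^t_{i*}-p\|_{TV}\le2^{-\lfloor\Phi t/(2120\,n)\rfloor}\qquad\text{for all }i\in V,\ t\ge0.
\]
Conversely, every chain on $G$ with stationary density $p$ has $\tmix\ge1/(4\Phi)$.
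\end{theorem}

\begin{proof}
If $A\ne V$ and $p(A)\ge1/2$, then $\Phi_A\ge\Phi$. By~\eqref{eq:hitA}, Lemma~\ref{lem:mix} applies with $h=132n/\Phi$. Since $\Phi\le n$, we get $\tmix(\bar P)\le8\cdot265\,n/\Phi$, and~\eqref{eq:sub} gives the first claim.

For the second, recall the bottleneck bound~\cite[Section 7.2]{LP}: if $0<p(S)\le1/2$, then $\tmix\ge p(S)/\big(4\sum_{i\in S,j\notin S}p_iP_{ij}\big)$. Now apply~\eqref{eq:cap}.
\end{proof}

\subsubsection{Results on Hitting Times}

\begin{theorem}[Hitting time of Algorithm~\ref{alg:bal}]\label{thm:hit}
From every starting node $x$, the balanced walk satisfies
\[
\E_x\Thit\le\frac{132\,n}{\Phi_*}\qquad\text{and}\qquad
\mathbb P_x(\Thit>t)\le2^{-\lfloor\Phi_*t/(265\,n)\rfloor}.
\]
Conversely, every chain on $G$ with stationary density $p$ has $\max_x\E_x\Thit\ge1/\Phi_*$.
\end{theorem}

\begin{proof}
The first bound is~\eqref{eq:hitA} with $A=V_{\max}$. By Markov's inequality, a block of $\lceil264n/\Phi_*\rceil\le265n/\Phi_*$ steps reaches $V_{\max}$ with probability at least $1/2$ from any start. Iterating gives the tail bound.

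For the converse, we may assume that the maximum is finite. Let $S\subseteq V\setminus V_{\max}$ be nonempty, and put $\tau_i=\E_iT_{V\setminus S}$. Then $\tau-P\tau$ equals $1$ on $S$ and $-P\tau$ off $S$. It has mean zero under $p$, so
\begin{equation}\label{eq:kac}
p(S)=\sum_{j\notin S,\ i\in S}p_jP_{ji}\,\tau_i.
\end{equation}
By~\eqref{eq:cap}, the right side is at most $m(\partial S)\max_x\E_x\Thit$.
\end{proof}

We now translate the bottleneck ratios into more explicit parameters.

\begin{corollary}[Explicit rates]\label{cor}
The balanced walk has $\max_x\E_x\Thit\le132\,t^\star$ and $\tmix(\bar P)\le2120\,t^\star$ for each of the following choices:
\begin{enumerate}
\item[\textup{(a)}] $t^\star=n^2B$. In particular, $t^\star=n^2$ if $f$ is unimodal.
\item[\textup{(b)}] $t^\star=n/(\kappa\delta_f)$, if $G$ is $\kappa$-edge-connected.
\item[\textup{(c)}] $t^\star=n^3$, if $f$ is positive and $2$-smooth and $p\propto f^2$.
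\end{enumerate}
\end{corollary}

\begin{proof}
Let $S$ be nonempty, with $p(S)\le1/2$ or $S\cap V_{\max}=\emptyset$. It suffices to show that $m(\partial S)\ge(n/t^\star)\,p(S)$. Let $i$ and $j$ maximize $p$ on $S$ and on $V\setminus S$. In both cases, $\min(p_i,p_j)\ge p(S)/n$.

(a) A path from $i$ to $j$ as in the definition of $B$ contains an edge $e\in\partial S$, and $m_e\ge p(S)/(nB)$.

(b) We have $m(\partial S)\ge\kappa\delta_f\ge\kappa\delta_f\,p(S)$.

(c) Write $f=\bar f+u$, where $\bar f$ is the average of $f$ and $Lu=\lambda_2u$. Fiedler~\cite{Fie} proved that for any such eigenvector and any $s\ge0$, the set $\{u\ge-s\}$ induces a connected subgraph. So $i$ and $j$ are joined by a path on which $f\ge\min(f_i,f_j,\bar f)$. Since $f>0$, we have $\|f\|_2\le n\bar f$. Hence $m(\partial S)\ge\min(p_i,p_j,n^{-2})\ge p(S)/n^2$.
\end{proof}

Part (a) replaces the ratio $\Delta_f/\delta_f$ in the bound of Nonaka et al.\ by $B$. For the uniform target we have $Z_i=d_i$, and the balanced walk is exactly their Metropolis walk. In that case~\eqref{eq:hitA} improves their $O(n^2)$ bound on all hitting times to $132n^2/\kappa$, with no condition on the degrees.

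Part (c) has no analog for $k=3$. On a path with an odd number of nodes, the function $f_i=1+\eta+\cos(2\pi(i-\frac12)/n)$ is $3$-smooth and equals $\eta$ at the middle node. As $\eta\downarrow0$ we have $\Phi\to0$, so every chain with target $p\propto f^2$ mixes arbitrarily slowly.

\subsection{Graph Laplacian Walk}

The exponential dependence on the diameter can also be removed without changing the algorithm. We adapt the shortest path argument of~\cite{NOSY}.

\begin{theorem}[Rates for the Laplacian walk]\label{thm:lap}
For every positive function $f$, smooth or not, the graph Laplacian walk satisfies
\[
\max_x\E_x\Thit\le\frac{6Mn}{\delta_f}\qquad\text{and}\qquad\tmix(\bar P)\le\frac{104\,Mn}{\delta_f}.
\]
\end{theorem}

\begin{proof}
Fix a nonempty set $A$ and $x\notin A$, and define $g$ as before. Since $a_j\ge1/n$ for all $j$, equation~\eqref{eq:mh} gives
\[
\frac1{c_{ij}}=\max\Big(\frac{a(N(i))}{p_ia_j},\frac{a(N(j))}{p_ja_i}\Big)\le\frac n{\delta_f}\big(a(N(i))+a(N(j))\big).
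\]
Take a shortest path from a node $v$ to $A$. No node of $G$ has more than three neighbors on this path, so the sum of $a(N(i))$ along it is at most $3M$. By Lemma~\ref{lem:cur}(b), $\nabla_e\le1/c_e$. Summing along the path gives $g_v\le6Mn/\delta_f$, and hence $\E_xT_A\le6Mn/\delta_f$. Take $A=V_{\max}$ for the first claim, and apply Lemma~\ref{lem:mix} for the second.
\end{proof}

Since $\delta_f\le1/n$ and $\Delta_f\le1$, the second bound in~\eqref{eq:old} is at least $M^{r-1}n^{r-3}/6$ times this hitting bound whenever $r\ge3$.

\subsection{Lower Bounds}

Our first lower bound shows that Corollary~\ref{cor}(a) is of the optimal order, even among chains designed with full knowledge of $G$ and $f$. The same is then true of Theorems~\ref{thm:conv} and~\ref{thm:hit}, from which it was derived.

\begin{theorem}[Lower bound for a prescribed target]\label{thm:path}
Let $n=3q$ and $B\ge1$. On the path with $n$ nodes, there is a target with barrier ratio $B$ such that every chain on the path with this stationary density has
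\[
\max_x\E_x\Thit\ge\frac{n^2B}9\qquad\text{and}\qquad\tmix\ge\Big(\frac{n^2B}{36}-1\Big)\log2.
\]
\end{theorem}

\begin{proof}
Give weight $1$ to the middle $q$ nodes, weight $2B$ to node $n$, and weight $B$ to the rest. Let $p$ be these weights divided by their sum $W\le4qB$, and take $f=\sqrt p$ or $f=\gamma^{-1}\log p$. The barrier ratio is $B$, and $V_{\max}=\{n\}$.

Stationarity balances the flow across each edge, so the chain is reversible. We may assume it is irreducible, as otherwise both times are infinite. By~\eqref{eq:cap}, $c_{s,s+1}\le1/W$ for $q\le s\le2q$. For these $s$, identity~\eqref{eq:kac} with $S=\{1,\dots,s\}$ gives $\E_sT_{\{s+1\}}\ge qB$. Hence $\E_1\Thit\ge q^2B$.

Let $\varphi$ equal $0$ on the first $q$ nodes, equal $1$ on the last $q$, and be linear in between. Then $\sum_sc_{s,s+1}(\varphi_{s+1}-\varphi_s)^2\le1/(qW)$, while $\operatorname{Var}_p\varphi\ge(qB/W)^2\ge qB/(4W)$. The spectral gap $\xi$ is thus at most $4/(q^2B)$. Finally, $\tmix\ge(1/\xi-1)\log2$ for reversible chains~\cite[Theorem 12.5]{LP}.
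\end{proof}

The second lower bound answers the question in~\cite{PJL} about arbitrary local algorithms. It places no restriction on the stationary density, and it allows the radius to grow linearly in $n$.

\begin{theorem}[Lower bound for smooth functions]\label{thm:local}
Let $q$ be a positive multiple of $8$, and let $n=3q+3$. There is a tree with $n$ nodes and a positive, unimodal, $2$-smooth function on it such that every local algorithm of radius at most $q/8$, given the coherences of order $2$, has $\E\Thit\ge n^2/2200$ from a uniformly random start.
\end{theorem}

\begin{proof}
Attach three paths, with $q+1$, $q+1$, and $q$ nodes, to a center $o$. Deleting the row and column of $o$ from $L$ leaves one block $L_s$ for each leg with $s$ nodes. The least eigenvalue of $L_s$ is $\mu_s=2-2\cos\frac\pi{2s+1}$. It is simple, with the positive increasing eigenvector $z^{(s)}_j=\sin\frac{\pi j}{2s+1}$, where legs are numbered outward from $o$. Since $\mu_{q+1}<\mu_q$ and $\mu_{q+1}$ occurs twice, Cauchy interlacing gives $\lambda_2=\mu_{q+1}$.

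On each leg, the restriction $y$ of $u_2$ satisfies $(L_s-\lambda_2)y=u_2(o)\one_{\{1\}}$. Taking the inner product with $z^{(q+1)}$ on a long leg shows that $u_2(o)=0$. So $u_2$ vanishes on the short leg and is a multiple of $z^{(q+1)}$ on each long leg. The equation at $o$ shows that the two multiples are opposite. Thus $f=1+u_2$ is positive, $2$-smooth, and unimodal, and its maximizer is the tip of a long leg.

Both $f$ and the coherences are constant on the short leg. At its $j$th node, with $q/8<j<7q/8$, the marked ball is therefore symmetric under reflection, and the algorithm steps in the two directions with equal probability. The expected time to leave this interval is at least that of the simple random walk, namely $(j-q/8)(7q/8-j)$. This is at least $q^2/16$ when $3q/8\le j\le5q/8$, and a uniform start is such a node with probability at least $1/12$. Since $n\le27q/8$, we obtain $\E\Thit\ge q^2/192\ge n^2/2200$.
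\end{proof}

Together with Corollary~\ref{cor}(a), this shows that the best worst-case hitting time of a local algorithm on unimodal functions is $\Theta(n^2)$, with or without $2$-smoothness. The balanced walk attains it for every choice of target, while also converging to that target.

\section{Examples}\label{sec:ex}

We show that neither walk of~\cite{PJL} satisfies Corollary~\ref{cor}(a), so the change of proposal is needed.

\paragraph{Exponentially-weighted walk.} Fix $\gamma>0$. Take a path $v_1,\dots,v_q$, and add $q$ hubs, each adjacent to the whole path. Let $f(v_q)=1$, let $f=0$ on the rest of the path, and let $f=-K$ on the hubs. This function is unimodal for $K>0$, so the balanced walk has $\E_x\Thit\le132n^2$.

As $K\to\infty$, the exponentially-weighted kernel converges to one that never enters a hub and crosses each edge among $v_2,\dots,v_{q-1}$ with probability $1/(q+2)$. From the middle of the path, this limiting walk needs $\Omega(q^3)$ expected steps. It can reach $v_q$ from every node, so expected hitting times are continuous at the limit. For large $K$, the exponentially-weighted walk therefore needs $\Omega(n^3)$ steps.

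\paragraph{Graph Laplacian walk.} Let $16\le k\le q$ and $\epsilon=0$. Join two cliques $C$ and $C'$ of size $q$ by one edge $\{b,b'\}$, and attach $k$ leaves to $b\in C$. Then $n\le3q$. Functions supported on the leaves have Rayleigh quotient $1$, so $\lambda_k\le1$.

Let $\varphi$ be a $k$-smooth unit vector, with mean $\bar\varphi$ on one of the cliques. The edges of that clique contribute $q\sum_i(\varphi_i-\bar\varphi)^2$ to $\varphi^TL\varphi\le1$, and $|\bar\varphi|\le q^{-1/2}$. Hence $\ell_i\le4/q$ on both cliques, and the sum of $\ell_i$ over the leaves is at least $k-8\ge k/2$. It follows that $P_{bb'}\le Q_{bb'}\le8/(qk)$.

Choose a leaf $v$ with $\ell_v\ge1/2$, and put $f=1+\eta U_kU_k^T\one_{\{v\}}$, with $\eta>0$ so small that $f>0$ and $\Delta_f\le2\delta_f$. This function is $k$-smooth. On the cliques, $f_i\le1+\eta\sqrt{\ell_i\ell_v}<f_v$, so all maximizers are leaves. Identity~\eqref{eq:kac} with $S=C'$ gives
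\[
\E_{b'}\Thit\ge\frac{p(C')}{p_bP_{bb'}}\ge\frac{kq^2}{16}\ge\frac{kn^2}{144}.
\]
Theorem~\ref{thm:lap} gives the upper bound $12kn^2$, so it is tight here up to a constant. The balanced walk needs at most $264n^2$ expected steps, whatever the value of $k$.

\section{Discussion}\label{sec:disc}

We have replaced bounds that are exponential in the diameter by bounds of the optimal worst-case order, for a local walk with the same target densities. The rate is governed by the bottlenecks of the target. Smoothness does not lower the quadratic worst-case cost of local search, although $2$-smoothness does rule out very narrow bottlenecks when $p\propto f^2$.

Our bounds are optimal in the worst case, and not on each graph. They can exceed~\eqref{eq:old} when the diameter is very small, and on the hypercube with the uniform target they are far weaker than spectral estimates. A version of Lemma~\ref{lem:key} that replaces $n$ by a smaller quantity on such graphs would unify these regimes.

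Theorem~\ref{thm:local} uses the fact that a local algorithm has no memory: a single remembered direction is enough to cross a path quickly. We do not know whether bounded memory, combined with smoothness, allows a subquadratic search on every graph.

\end{document}
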